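\documentclass[conference,10pt]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{definition}{Definition}
\newtheorem{prop}{Proposition}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bme}{\mathbf{e}}
\newcommand{\bmh}{\mathbf{h}}
\newcommand{\bmn}{\mathbf{n}}
\newcommand{\bmu}{\mathbf{u}}
\newcommand{\bmv}{\mathbf{v}}
\newcommand{\bmw}{\mathbf{w}}
\newcommand{\bmx}{\mathbf{x}}
\newcommand{\bmy}{\mathbf{y}}
\newcommand{\bmz}{\mathbf{z}}
\newcommand{\setU}{\mathcal{U}}
\newcommand{\setN}{\mathcal{N}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\nrm}[1]{\|#1\|_2}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Proving the Detection of Unused RF Channels \\ Using a Single Inner Product}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zero-detection group thresholding (ZD-GroTh) looks for a vacant
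radio-frequency (RF) channel by selecting the block of a sensing matrix that
correlates least with the measurements. G\"on\"ulta\c{s} \emph{et al.} proved a
sufficient condition for its success by bounding the correlations of used and
unused blocks separately. In this paper, we prove their result, in full
generality, by expanding a single inner product. The same inner product shows
that the factor $2$ on the noise in their condition can be lowered to an
explicit constant of at most $\sqrt{2}$. We give an example showing that this
constant is optimal.
\end{abstract}

\section{Introduction}

A radio that shares spectrum with other services has to find a vacant channel
before it transmits. One such channel is often enough, so it is attractive to
search for it directly in compressive sensing (CS) measurements, without
reconstructing the spectrum. Yoo \emph{et al.}~\cite{yoo} introduced
zero-detection group thresholding (ZD-GroTh) for this task and gave
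probabilistic guarantees. G\"on\"ulta\c{s} \emph{et al.}~\cite[Prop.~1]{lmp}
then established a deterministic guarantee, which led them to the least
matching pursuit (LMP) algorithm.

The usual way to prove such a guarantee is to bound the correlations of the
unused blocks from above, to bound those of the used blocks from below, and to
compare the results. This pattern is familiar from the coherence analysis of
greedy algorithms and thresholding~\cite{det,bee,be}. It is followed
in~\cite[Apps.~A and~B]{yoo} and in~\cite[App.~A]{lmp}; the latter is the only
earlier proof of the deterministic guarantee that we know of. The pattern
expands the measurement vector twice, and it allows the noise to point in a
different worst-case direction each time.

\subsection{Contributions}
We prove~\cite[Prop.~1]{lmp} with one linear estimate in place of the two norm
bounds. Given a used and an unused block, we pick a unit vector in the range of
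each and correlate the measurements with the difference of these vectors. The
complete proof is Appendix~\ref{app:main}. It has one displayed chain and uses
no result from the CS literature. As a by-product, which the proof does not
need, we obtain the optimal constant for the noise term.

\subsection{Notation}
Matrices and column vectors are set in bold uppercase and bold lowercase,
respectively. The superscript $H$ is the conjugate transpose, and
$\nrm{\cdot}$ is the Euclidean norm of a vector or the spectral norm of a
matrix. We use the real inner product
$\ip{\bmw}{\bmz}=\operatorname{Re}(\bmw^H\bmz)$ on $\mathbb{C}^M$.

\section{System Model and Zero Detection}
We first recall the measurement model of~\cite{lmp} and then describe the
detector.

\subsection{Block-Sparse Signals and Their Measurements}
Let $\bmx\in\mathbb{C}^N$ be split into blocks $\bmx_k\in\mathbb{C}^{N_k}$,
$k=1,\ldots,B$, whose lengths may differ. Let
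$\bA=[\bA_1,\ldots,\bA_B]\in\mathbb{C}^{M\times N}$ be split accordingly. The
set $\setU$ indexes the $K\geq1$ nonzero (used) blocks, and $\setN$ indexes the
zero (unused) blocks. The receiver observes
\begin{align}\label{eq:model}
\bmy=\sum_{l\in\setU}\bA_l\bmx_l+\bmn,
\end{align}
where the noise $\bmn\in\mathbb{C}^M$ is arbitrary. As is implicit
in~\cite{lmp}, every $\bA_k$ has full column rank, so that the detector is
defined, and there is an unused block to be found.

\subsection{Zero-Detection Group Thresholding (ZD-GroTh)}
The correlation of $\bmz\in\mathbb{C}^M$ with block $k$ is
\begin{align}
\lambda_k(\bmz)=\nrm{(\bA_k^H\bA_k)^{-1/2}\bA_k^H\bmz}.
\end{align}
In the normalized form studied in~\cite{lmp}, ZD-GroTh returns
\begin{align}\label{eq:zd}
\hat f\in\operatorname*{arg\,min}_{k=1,\ldots,B}\lambda_k(\bmy).
\end{align}
We allow ties to be broken arbitrarily.

\section{Guarantees from a Single Inner Product}
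We now state the guarantee of~\cite{lmp}, followed by the sharper version that
our proof suggests.

\subsection{Recovery Guarantee for ZD-GroTh}
Both statements involve the following quantities.

\begin{definition}
Put $S=\sum_{l\in\setU}\nrm{\bmx_l}$ and
$\nrm{\bmx_{\min}}=\min_{l\in\setU}\nrm{\bmx_l}$. Write $\smin>0$ for the
least of all singular values of $\bA_1,\ldots,\bA_B$. The block mutual
coherence is
\begin{align}\label{eq:mu}
\mu_B=\max_{k\neq l}\nrm{(\bA_k^H\bA_k)^{-1/2}\bA_k^H\bA_l}.
\end{align}
\end{definition}

Appendix~\ref{app:main} contains our proof of the main result.

\begin{prop}[G\"on\"ulta\c{s} \emph{et al.}~\cite{lmp}]\label{prop:main}
Every output of ZD-GroTh~\eqref{eq:zd} is an unused block, provided that
\begin{align}\label{eq:cond}
\frac{S}{\nrm{\bmx_{\min}}}
<\frac12\left(\frac{\smin}{\mu_B}+1\right)
-\frac{\nrm{\bmn}}{\mu_B\nrm{\bmx_{\min}}}.
\end{align}
\end{prop}

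Multiplied by $2\mu_B\nrm{\bmx_{\min}}$, condition~\eqref{eq:cond} reads
\begin{align}\label{eq:cleared}
2\mu_BS+2\nrm{\bmn}<(\smin+\mu_B)\nrm{\bmx_{\min}}.
\end{align}
We work with this form, which also covers $\mu_B=0$.\footnote{If $M<N$,
then~\eqref{eq:cleared} already forces an unused block to exist. Take
$\bmh\neq\mathbf{0}$ with $\bA\bmh=\mathbf{0}$, and let $\bmh_j$ be its block
of largest norm. Then $\smin\nrm{\bmh_j}\leq\lambda_j(\bA_j\bmh_j)
=\lambda_j(\sum_{l\neq j}\bA_l\bmh_l)\leq(B-1)\mu_B\nrm{\bmh_j}$.
Since~\eqref{eq:cleared} gives $(2K-1)\mu_B<\smin$, we have $K<B$.}

The idea of the proof is as follows. The correlation $\lambda_k(\bmy)$ is the
largest component of $\bmy$ along a direction in the range of $\bA_k$. We let
an unused block take its best direction $\bmv$, and we give a used block the
direction $\bmu$ of its own signal. The used block has the larger correlation
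as soon as $\ip{\bmu-\bmv}{\bmy}>0$. Once $\bmu$ and $\bmv$ are fixed, this
expression is linear in $\bmy$, so it can be estimated term by term
from~\eqref{eq:model}.

\subsection{The Optimal Noise Constant}
The noise enters our proof once, through $\ip{\bmu-\bmv}{\bmn}$. Increasing the
distance between $\bmu$ and $\bmv$ admits more noise, but the signal term grows
with the square of that distance. Keeping track of both effects gives the
following result, which is proved in Appendix~\ref{app:sharp}.

\begin{prop}\label{prop:sharp}
Let $\mu_B<\smin$ and $\kappa=\sqrt{2(1-\mu_B/\smin)}$. Every output of
ZD-GroTh is an unused block, provided that
\begin{align}\label{eq:sharp}
2\mu_BS+\kappa\nrm{\bmn}<(\smin+\mu_B)\nrm{\bmx_{\min}}.
\end{align}
Conversely, prescribe $K$, $\mu_B$, and $\smin$ with $0<K\mu_B<\smin$, together
with the norms of the $K$ used blocks and of the noise. If these values
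violate~\eqref{eq:sharp}, then they are realized by a system~\eqref{eq:model}
in which a used block attains the minimum in~\eqref{eq:zd}.
\end{prop}

Condition~\eqref{eq:cleared} implies $\mu_B<\smin$, and $\kappa\leq\sqrt2$.
Proposition~\ref{prop:sharp} therefore at least doubles the admissible noise
energy $\nrm{\bmn}^2$. The restriction $K\mu_B<\smin$ in the converse is met
whenever~\eqref{eq:sharp} holds at zero noise, because
$S\geq K\nrm{\bmx_{\min}}$.

\section{Comparison with Earlier Proofs}
We first describe what the new proof saves, and then credit the ideas it
draws on.

\subsection{Separate Correlation Bounds}
The proof in~\cite[App.~A]{lmp} establishes
\begin{align}
\min_{i\in\setN}\lambda_i(\bmy)&\leq\mu_BS+\nrm{\bmn},\label{eq:old1}\\
\min_{j\in\setU}\lambda_j(\bmy)&\geq(\smin+\mu_B)\nrm{\bmx_{\min}}\notag\\
&\qquad-\mu_BS-\nrm{\bmn},\label{eq:old2}
\end{align}
and compares the right-hand sides. Each bound expands $\bmy$ inside a norm and
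under a minimum. The first needs the triangle inequality. The second also needs
the reverse triangle inequality and the singular values of
$(\bA_j^H\bA_j)^{1/2}$.

Our proof establishes neither bound. It expands $\bmy$ once, by linearity, and
adds real numbers; its only extra step is the choice of $\bmu$ and $\bmv$. The
earlier proof is itself short and elementary, so the saving is modest in
absolute terms. The two arguments do, however, have different reach. Each
of~\eqref{eq:old1} and~\eqref{eq:old2} can hold with equality (see
Appendix~\ref{app:sharp}), so the factor $2$ on the noise cannot be removed by
tightening them separately.

\subsection{Related Techniques}
The tools we use are standard. Reading a correlation as the length of a
projection is customary in subspace detection; see, e.g.,~\cite{bm}. Projecting
onto the difference of two candidates is the usual device of pairwise error
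analysis. Under the restricted isometry property, Wen
\emph{et al.}~\cite[Lem.~1]{wen1}, building on Mo~\cite{mo}, bound a difference
of correlations directly for orthogonal matching pursuit. Analyses of its block
version~\cite{wen2,liwen} represent block correlations by auxiliary unit
vectors, and~\cite{wen2} bounds two noise correlations jointly, with a factor
$\sqrt{2(1+\delta_{K+1})}$ in terms of the restricted isometry constant. Those
results concern the \emph{most} correlated used block, whereas ZD-GroTh
requires control of every used block. Our example for
Proposition~\ref{prop:sharp} is a variant of the constructions with equal
negative correlations that show coherence conditions to be tight; see,
e.g.,~\cite[Sec.~4.2]{akn}.

\section{Conclusions}
We have derived the ZD-GroTh guarantee of~\cite{lmp} from one inner product,
with no additional assumption on the block sizes, their normalization, or the
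noise. The same inner product yields the best noise constant for a condition
that depends only on $\smin$, $\mu_B$, and the norms of the used blocks and of
the noise.

Our extremal example has a square sensing matrix and one unused block. It leaves
room for better guarantees that also exploit the number of measurements or of
vacant channels. We have not addressed the accumulated correlation criterion
of LMP.

\appendices

\section{Proof of Proposition~\ref{prop:main}}\label{app:main}
The columns of $\bA_k(\bA_k^H\bA_k)^{-1/2}$ form an orthonormal basis of the
range of $\bA_k$. By Cauchy--Schwarz, $\lambda_k(\bmz)$ is therefore the
maximum of $\ip{\bmw}{\bmz}$ over the unit vectors $\bmw$ in that range.

Fix $j\in\setU$ and $i\in\setN$. Let $\bmu=\bA_j\bmx_j/\nrm{\bA_j\bmx_j}$, and
let $\bmv$ be a unit vector in the range of $\bA_i$ with
$\ip{\bmv}{\bmy}=\lambda_i(\bmy)$. Then
$\ip{\bmu}{\bA_j\bmx_j}=\nrm{\bA_j\bmx_j}\geq\smin\nrm{\bmx_j}$. Every other
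inner product of $\bmu$ or $\bmv$ with a summand $\bA_l\bmx_l$
of~\eqref{eq:model} has magnitude at most $\mu_B\nrm{\bmx_l}$,
because~\eqref{eq:mu} gives $\lambda_k(\bA_l\bmx_l)\leq\mu_B\nrm{\bmx_l}$ for
$k\neq l$. With $\nrm{\bmu-\bmv}\leq2$ for the noise term, we get
\begin{align}
&\lambda_j(\bmy)-\lambda_i(\bmy)\geq\ip{\bmu-\bmv}{\bmy}\notag\\
&\quad\geq(\smin-\mu_B)\nrm{\bmx_j}
  -2\mu_B\sum_{l\neq j}\nrm{\bmx_l}-2\nrm{\bmn}\notag\\
&\quad=(\smin+\mu_B)\nrm{\bmx_j}-2\mu_BS-2\nrm{\bmn}.\label{eq:chain}
\end{align}
This is positive by~\eqref{eq:cleared}, so no used block $j$ attains the
minimum in~\eqref{eq:zd}.\hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}
\emph{Sufficiency.} Keep $j$, $i$, $\bmu$, and $\bmv$ from
Appendix~\ref{app:main}, and put $d=\nrm{\bmu-\bmv}$. We have
\begin{align*}
\frac{d^2}{2}=\ip{\bmu-\bmv}{\bmu}
=1-\frac{\ip{\bmv}{\bA_j\bmx_j}}{\nrm{\bA_j\bmx_j}}
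\geq1-\frac{\mu_B}{\smin},
\end{align*}
so $d\geq\kappa>0$. In $\ip{\bmu-\bmv}{\bmy}$, block $j$ contributes
$\nrm{\bA_j\bmx_j}\,d^2/2$ and the noise contributes at least $-d\nrm{\bmn}$.
Treating the other blocks as in~\eqref{eq:chain} gives
\begin{align*}
\lambda_j(\bmy)-\lambda_i(\bmy)\geq g(d)-2\mu_B(S-\nrm{\bmx_j}),
\end{align*}
where $g(s)=s\cdot\big(\tfrac12\smin\nrm{\bmx_j}\,s-\nrm{\bmn}\big)$.
By~\eqref{eq:sharp},
\begin{align*}
g(\kappa)&=(\smin-\mu_B)\nrm{\bmx_j}-\kappa\nrm{\bmn}\\
&>2\mu_B(S-\nrm{\bmx_j})\geq0.
\end{align*}
Both factors of $g(s)$ are thus positive at $s=\kappa$, and both increase with
$s$. Hence $g(d)\geq g(\kappa)$, and $\lambda_j(\bmy)>\lambda_i(\bmy)$.

\emph{Converse.} Denote the prescribed block norms by
$0<t_1\leq\cdots\leq t_K$ and the noise norm by $\varepsilon$. Put $B=K+1$ and
$\rho=\mu_B/\smin$. Let $\bG$ be the real symmetric $B\times B$ matrix with
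unit diagonal, $G_{kl}=-\rho$ for distinct $k,l\leq K$, and $G_{kB}=\rho$ for
$k\leq K$. Since $K\rho<1$, it is strictly diagonally dominant and hence
positive definite. It is therefore the Gram matrix of unit vectors
$\bme_1,\ldots,\bme_B\in\mathbb{R}^B$.

Take the one-column blocks $\bA_k=\smin\bme_k$, which have the prescribed
singular value and coherence, and set
\begin{align*}
\bmx=[t_1,\ldots,t_K,0]^H,\qquad
\bmn=\frac{\varepsilon}{\kappa}(\bme_B-\bme_1).
\end{align*}
Since $\nrm{\bme_B-\bme_1}^2=2(1-\rho)=\kappa^2$, we have
$\nrm{\bmn}=\varepsilon$. With $p=\mu_BS+\kappa\varepsilon/2$, the entries of
$\bG$ give
\begin{align*}
\bme_B^H\bmy=p,\qquad\bme_1^H\bmy=(\smin+\mu_B)t_1-p.
\end{align*}
The violation of~\eqref{eq:sharp} means that $0<(\smin+\mu_B)t_1\leq2p$. Hence
$\lambda_1(\bmy)=|\bme_1^H\bmy|\leq p=\lambda_B(\bmy)$. As block $B$ is the
only unused one, a used block attains the minimum
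in~\eqref{eq:zd}.\hfill$\blacksquare$

In the same example, the noise $\bmn=\varepsilon\bme_B$ gives equality
in~\eqref{eq:old1}. The noise $\bmn=-\varepsilon\bme_1$ gives equality
in~\eqref{eq:old2} whenever the right-hand side of that bound is nonnegative.

\begin{thebibliography}{11}

\bibitem{yoo}
J.~Yoo, Y.~Xie, A.~Harms, W.~U. Bajwa, and R.~Calderbank, ``Finding zeros:
Greedy detection of holes,'' arXiv:1303.2048, 2013.

\bibitem{lmp}
E.~G\"on\"ulta\c{s}, M.~Taghavi, S.~Soni, A.~B. Apsel, and C.~Studer,
``Identifying unused RF channels using least matching pursuit,'' in
\emph{Proc. IEEE SPAWC}, 2020, arXiv:2005.02571.

\bibitem{det}
D.~L. Donoho, M.~Elad, and V.~N. Temlyakov, ``Stable recovery of sparse
overcomplete representations in the presence of noise,'' \emph{IEEE Trans.
Inf. Theory}, vol.~52, no.~1, pp.~6--18, 2006.

\bibitem{bee}
Z.~Ben-Haim, Y.~C. Eldar, and M.~Elad, ``Coherence-based performance guarantees
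for estimating a sparse vector under random noise,'' \emph{IEEE Trans. Signal
Process.}, vol.~58, no.~10, pp.~5030--5043, 2010.

\bibitem{be}
Z.~Ben-Haim and Y.~C. Eldar, ``Near-oracle performance of greedy block-sparse
estimation techniques from noisy measurements,'' arXiv:1009.0906, 2010.

\bibitem{bm}
W.~U. Bajwa and D.~G. Mixon, ``A multiple hypothesis testing approach to
low-complexity subspace unmixing,'' arXiv:1408.1469, 2014.

\bibitem{wen1}
J.~Wen, Z.~Zhou, J.~Wang, X.~Tang, and Q.~Mo, ``A sharp condition for exact
support recovery with orthogonal matching pursuit,'' arXiv:1512.07248, 2015.

\bibitem{mo}
Q.~Mo, ``A sharp restricted isometry constant bound of orthogonal matching
pursuit,'' arXiv:1501.01708, 2015.

\bibitem{wen2}
J.~Wen, Z.~Zhou, Z.~Liu, M.-J. Lai, and X.~Tang, ``Sharp sufficient conditions
for stable recovery of block sparse signals by block orthogonal matching
pursuit,'' arXiv:1605.02894, 2016.

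\bibitem{liwen}
H.~Li and J.~Wen, ``A new analysis for support recovery with block orthogonal
matching pursuit,'' arXiv:1811.02152, 2018.

\bibitem{akn}
C.~Amiraz, R.~Krauthgamer, and B.~Nadler, ``Tight recovery guarantees for
orthogonal matching pursuit under Gaussian noise,'' arXiv:1905.12347, 2019.

\end{thebibliography}

\end{document}
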